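# Gaussian Process Representations of Bayesian Multiple Kernel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which priors on functions have posterior means that are always expansions in a fixed finite dictionary of kernels centered at the data. For sub-Gaussian priors and a class of dictionaries that includes all Matérn and Gaussian kernels in dimension at least two, these are the priors whose characteristic function depends only on the quadratic forms of the kernels. We then give a necessary and sufficient condition for every such prior to be a mixture of Gaussian processes (GPs): the trace class kernels in the span of the dictionary must have a common isotropic vector. This extends Schoenberg's theorem to several quadratic forms. For up to three kernels, other priors exist exactly when some nonzero GP with covariance in the span has sample paths in the reproducing kernel Hilbert space (RKHS) of the dictionary. For $r$ Matérn kernels with common smoothness and distinct length scales on a bounded domain in $\mathbb R^d$, only GP mixtures occur if and only if $r\le 1+d/2$.

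## 1 Introduction

Kernel methods for non-parametric regression are practical because their estimates are finite expansions at the data. Consider the model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. When the kernel is learned from a dictionary $\kappa_1,\dots,\kappa_r$ (Lanckriet et al., 2004), the estimate has the form
$$\widehat f(\cdot)=\sum_{i=1}^n\sum_{j=1}^r\beta_{ij}\,\kappa_j(\cdot,x_i). \tag{2}$$

Bayesian kernel models often obtain (2) by placing a prior on the coefficients (Tipping, 2001; Girolami and Rogers, 2005). Such a prior changes with the design. Pillai et al. (2007) and Tan and Mukherjee (2018) instead construct priors on the RKHS that do not depend on the design. The integral GPs of Tan and Mukherjee use powers of the integral operator of a kernel, and a trace class condition keeps their sample paths in the RKHS. To recover a finite expansion in the original kernel, however, they return to a design-dependent variant. This raises a basic question: *which priors, fixed before the design is seen, always give posterior means of the form (2)?*

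GPs with covariance in the span of the dictionary do so (Csató and Opper, 2002), and hence so do their mixtures. The converses we know concern a single kernel. Vershik (1964) and Hardin (1982) derive spherical invariance from linearity of regression on all linear functionals, and Schoenberg's (1938) theorem then gives a Gaussian scale mixture. Closest to our question, Lee et al. (2026) characterize the GP by a linear representer form of the conditional mean together with a factorization of the posterior. Analogous results for regularizers are due to Argyriou et al. (2009) and Dinuzzo and Schölkopf (2012).

Two difficulties arise with several kernels. First, (2) has $rn$ coefficients for $n$ observations, so it does not force any regression to be linear. Second, the semigroup extensions of Schoenberg's theorem (Ressel, 1985) rely on exchangeable copies of a vector, which are not available when one kernel is smoother than another.

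This paper makes three contributions.

1. We characterize the sub-Gaussian priors with posterior means of the form (2). The result holds under a non-degeneracy condition, which we verify for every finite family of Matérn and Gaussian kernels in dimension at least two.
2. We give a necessary and sufficient condition for all these priors to be GP mixtures. When it fails, we construct other priors with closed-form posteriors.
3. We relate the condition to sample paths and evaluate it for standard dictionaries. The threshold is set by the trace class condition behind integral GPs, and differs from the Hilbert–Schmidt condition that governs consistent estimation of hyper-parameters.

### 1.1 Outline of the Paper

Section 2 states the results and gives examples. Section 3 contains the proofs, and Section 4 discusses their scope.

### 1.2 Notation

The input space $\mathcal X$ is a separable metric space without isolated points. A *design* is a finite subset $A\subset\mathcal X$. We write $\mathcal E$ for the space of finitely supported measures $\xi=\sum_i a_i\delta_{x_i}$, and $\mathcal E_A$ for those supported on $A$. For a function $f$ and a symmetric kernel $\tau$, put
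$$f(\xi)=\int f\,d\xi,\qquad \tau[\xi,\eta]=\iint\tau\,d\xi\,d\eta,\qquad \tau[\xi]=\tau[\xi,\xi].$$
Forms and inner products are extended bilinearly to complex $\xi$.

The kernels $\kappa_1,\dots,\kappa_r$ are continuous and positive semidefinite. Their linear span is $\mathcal K=\{\kappa_\theta=\sum_j\theta_j\kappa_j:\theta\in\mathbb R^r\}$, and
$$\kappa_0=\sum_{j=1}^r\kappa_j,\qquad u(\xi)=(\kappa_1[\xi],\dots,\kappa_r[\xi]),\qquad \mathcal V_A=\operatorname{span}\{\kappa_j(\cdot,a):a\in A,\ j\le r\}.$$
The RKHS of $\kappa$ is $\mathcal H_\kappa$, and $\mathcal{GP}(\kappa)$ is the centered GP with covariance $\kappa$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

## 2 Priors with Finite Kernel Expansions

A prior is the law of a process $\{f(x):x\in\mathcal X\}$. Throughout, **all priors are sub-Gaussian**: for each $x$ there is $c>0$ with $\mathbb E e^{cf(x)^2}<\infty$. No symmetry, stationarity or path regularity is assumed.

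We call a prior a *representer prior* if the posterior mean in (1) belongs to $\mathcal V_A$ for every nonempty design $A$ and every response vector $\boldsymbol y$. The coefficients may depend on the data in any way. A *GP mixture* is a prior $\int\mathcal{GP}(\kappa_\theta)\,d\pi(\theta)$, where $\pi$ is a probability measure on those $\theta$ for which $\kappa_\theta$ is positive semidefinite.

### 2.1 Characterizing the Priors

We assume that the dictionary satisfies the following condition, which does not involve the prior.

**Condition 1.**

(a) *The functions $\kappa_j(\cdot,x)$, $j\le r$, $x\in\mathcal X$, are linearly independent.*

(b) *Let $A$ be a design and $D$ a symmetric function with $D(\cdot,x)\in\mathcal V_{A\cup\{x\}}$ for all $x$. Then, for each $j$, the coefficient of $\kappa_j(\cdot,x)$ in $D(\cdot,x)$ is the same for all $x\notin A$.*

For a positive definite matrix $\boldsymbol S$, let $\rho^2=(t-x)^\top\boldsymbol S(t-x)$. The Matérn kernel of smoothness $\nu>0$ is $\rho^\nu K_\nu(\rho)$, and the Gaussian kernel is $e^{-\rho^2}$.

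**Proposition 1.** *Let $\mathcal X\subset\mathbb R^d$ be open and connected, with $d\ge2$. Every finite family of distinct Matérn and Gaussian kernels satisfies Condition 1. Each kernel may have its own $\nu$ and $\boldsymbol S$.*

**Theorem 1.** *A prior is a representer prior if and only if there is a function $\Psi$ with*
$$\mathbb E e^{if(\xi)}=\Psi(\kappa_1[\xi],\dots,\kappa_r[\xi]),\qquad \xi\in\mathcal E. \tag{3}$$

### 2.2 Representation by Gaussian Processes

By Condition 1(a), $\kappa_0[\cdot,\cdot]$ is an inner product on $\mathcal E$. We identify the completion with $\mathcal H_{\kappa_0}$. Each $\tau\in\mathcal K$ defines a bounded self-adjoint operator $T_\tau$ on this space by $\langle T_\tau\xi,\eta\rangle=\tau[\xi,\eta]$. Let
$$\mathcal T=\{\tau\in\mathcal K:\|T_\tau\|_1<\infty\}.$$

**Theorem 2.** *Every representer prior is a GP mixture if and only if there is a nonzero $\eta\in\mathcal E$ such that*
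$$\tau[\eta]=0\quad\text{for all }\tau\in\mathcal T. \tag{4}$$

Criterion (4) holds if $\mathcal T=\{0\}$. It fails if $\mathcal T$ contains a nonzero positive semidefinite $\tau$. Indeed, $\tau[\eta]=0$ would then give $\tau[\eta,\cdot]=0$, contrary to Condition 1(a). These $\tau$ are the covariances in $\mathcal K$ whose GPs have sample paths in $\mathcal H_{\kappa_0}$, which leads to the next result. Statements about sample paths refer to a suitable version of the process.

**Corollary 1.**

(a) *Suppose (4) holds. For any continuous strictly positive definite $\kappa$, a representer prior with paths in $\mathcal H_\kappa$ is a mixture of GPs with paths in $\mathcal H_\kappa$. The only representer prior with paths in $\mathcal H_{\kappa_0}$ is $f=0$.*

(b) *Suppose $r\le3$. A representer prior that is not a GP mixture exists if and only if a nonzero representer prior with paths in $\mathcal H_{\kappa_0}$ exists. The latter can then be taken to be a GP.*

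The criterion can be evaluated for common dictionaries of any size.

**Corollary 2.** *In the setting of Proposition 1, the following hold.*

(a) *If all kernels are Gaussian, or if $\mathcal X=\mathbb R^d$, every representer prior is a GP mixture.*

(b) *Let $\mathcal X$ be bounded and the kernels be isotropic Matérn with a common length scale. Every representer prior is a GP mixture if and only if $\nu_{\max}-\nu_{\min}\le d/2$.*

(c) *Let $\mathcal X$ be bounded and the kernels be isotropic Matérn with common smoothness. Every representer prior is a GP mixture if and only if $r\le1+d/2$.*

**Powers of a Kernel.** The $2p$-th power of a Matérn convolution operator has a Matérn kernel $\kappa_{2p}$ of smoothness $2p(\nu+d/2)-d/2$. Take the dictionary $\{\kappa,\kappa_{2p}\}$ with $p>1/2$ on a ball, where the eigenvalues of $\kappa$ satisfy $\lambda_i\asymp i^{-(2\nu+d)/d}$. By part (b), priors other than GP mixtures appear exactly when $\sum_i\lambda_i^{2p-1}<\infty$. This is the condition in Theorem 1 of Tan and Mukherjee (2018).

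**Length Scales.** In dimensions two and three, part (c) shows that two length scales admit only GP mixtures, whereas three admit other priors. Yet Matérn GPs with two different length scales can already be equivalent in these dimensions (Zhang, 2004). Thus a mixture representation can be forced even though its parameter cannot be recovered from an entire sample path.

### 2.3 The Predictive Mean

When (4) fails, our priors have the form $\int\mathcal{GP}(\kappa_\theta)\,d\pi(\theta)$ with a *signed* measure $\pi$. For example, let $\tau\in\mathcal T$ be nonzero and positive semidefinite, and put $\Delta=\det(I+T_\tau)^{1/2}$. On every design, the density of $\mathcal{GP}(\kappa_0)$ is at most $\Delta$ times that of $\mathcal{GP}(\kappa_0+\tau)$. Hence
$$(1+\varepsilon)\,\mathcal{GP}(\kappa_0+\tau)-\varepsilon\,\mathcal{GP}(\kappa_0),\qquad 0<\varepsilon\le(\Delta-1)^{-1},$$
is a probability law. For signed or positive $\pi$, the predictive mean is
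$$\mathbb E(f(\cdot)\mid\boldsymbol y)=\int\kappa_\theta(\cdot,A)(\boldsymbol K_\theta+\sigma^2\boldsymbol I)^{-1}\boldsymbol y\;d\pi(\theta\mid\boldsymbol y),$$
where $\boldsymbol K_\theta$ is the kernel matrix and $d\pi(\theta\mid\boldsymbol y)\propto\mathcal N(\boldsymbol y\mid\boldsymbol 0,\boldsymbol K_\theta+\sigma^2\boldsymbol I)\,d\pi(\theta)$. In the example, the exact Bayes rule extrapolates from two ridge regressions, giving one a negative weight.

## 3 Theoretical Background and Proofs

We first recall some facts about GPs and express the representer property through moments. We then prove the two theorems, and finally treat Matérn and Gaussian dictionaries.

### 3.1 Sample Paths and Moments

We use the zero-one law in the following form (Driscoll, 1973; Lukić and Beder, 2001). Let $\kappa$ be continuous and strictly positive definite, let $\tau$ be a continuous covariance, and let designs $A_n$ increase to a dense set. If $\sup_n\operatorname{tr}(\kappa(A_n,A_n)^{-1}\tau(A_n,A_n))$ is finite, then $\mathcal{GP}(\tau)$ has paths in $\mathcal H_\kappa$. Otherwise the quantity $\sup_n f(A_n)^\top\kappa(A_n,A_n)^{-1}f(A_n)$, which is finite on $\mathcal H_\kappa$, is almost surely infinite.

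**Lemma 1.** *A prior is a representer prior if and only if $\mathbb E(f(\ell)\mid f(A))=0$ for every nonempty design $A$ and every $\ell\in\mathcal E$ that annihilates $\mathcal V_A$.*

*Proof.* Since $\mathcal V_A$ is finite dimensional, a function belongs to it exactly when all these $\ell$ annihilate the function. The posterior mean is annihilated by $\ell$ for all $\boldsymbol y$ exactly when the signed measure $\mathbb E[f(\ell);f(A)\in\cdot\,]$ has zero convolution with the noise density. Taking Fourier transforms, this holds exactly when the measure is zero. ∎

Let $\mathcal P$ be the algebra of polynomials in the indeterminates $f(x)$, and $\mathcal P_A$ the subalgebra involving only $x\in A$. Call a linear functional $\Lambda$ on $\mathcal P$ *local* if
$$t\mapsto\Lambda[f(t)G]\ \text{ belongs to }\mathcal V_A\quad\text{whenever }G\in\mathcal P_A.$$
We include $A=\emptyset$, with $\mathcal V_\emptyset=\{0\}$. Expectation under a representer prior is local by Lemma 1. The case $A=\emptyset$ follows from $\mathcal V_{\{x\}}\cap\mathcal V_{\{x'\}}=\{0\}$ for $x\ne x'$.

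The next lemma is a version of Gaussian integration by parts. The new functionals are again local, so it can be iterated.

**Lemma 2.** *If $\Lambda$ is local, there are local functionals $\Lambda_1,\dots,\Lambda_r$ such that, for all $t,x_1,\dots,x_k$,*
$$\Lambda\Big[f(t)\prod_{i=1}^kf(x_i)\Big]=\sum_{i=1}^k\sum_{j=1}^r\kappa_j(t,x_i)\,\Lambda_j\Big[\prod_{l\ne i}f(x_l)\Big]. \tag{5}$$

*Proof.* For $G\in\mathcal P_A$, the function $D_G(t,x)=\Lambda[f(t)f(x)G]$ satisfies the hypothesis of Condition 1(b). Define $\Lambda_j[G]$ as the coefficient of $\kappa_j(\cdot,x)$ in $D_G(\cdot,x)$ for $x\notin A$. By Condition 1(a), this is unchanged when $A$ is enlarged, and it is linear in $G$.

The remainder $R_G=D_G-\sum_j\Lambda_j[G]\kappa_j$ is symmetric, and $R_G(\cdot,x)\in\mathcal V_A$ for every $x\in\mathcal X$. Write
$$R_G(t,x)=\sum_{a\in A}\sum_j\gamma_{aj}(x)\,\kappa_j(t,a).$$
Each $\gamma_{aj}(x)$ is a fixed linear combination of finitely many values $R_G(t_i,x)=R_G(x,t_i)$. Hence $\gamma_{aj}\in\mathcal V_A$.

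Now take $G'\in\mathcal P_B$ and $z\notin B$, and apply this to $G=f(z)G'$ and $A=B\cup\{z\}$. For $x\ne z$, the coefficient of $\kappa_j(\cdot,z)$ in $\Lambda[f(\cdot)f(z)f(x)G']$ is both $\gamma_{zj}(x)$ and $\Lambda_j[f(x)G']$. Thus $x\mapsto\Lambda_j[f(x)G']$ agrees off $z$ with a member of $\mathcal V_{B\cup\{z\}}$. Repeat with another point $z'\notin B$. The two members agree off $\{z,z'\}$, hence everywhere by continuity. They therefore lie in $\mathcal V_{B\cup\{z\}}\cap\mathcal V_{B\cup\{z'\}}=\mathcal V_B$, so $\Lambda_j$ is local.

For distinct $x_i$, identity (5) follows from the definition of $\Lambda_j$. By locality, both sides are continuous in each $x_i$ separately. Merging points one at a time gives (5) in general. ∎

For $G\in\mathcal P$, let $\mathbb E_\theta G$ be the expectation of $G$ under $\mathcal{GP}(\kappa_\theta)$. Wick's formula expresses it as a polynomial in $\theta$, which defines it for all $\theta\in\mathbb C^r$. We will also use the following consequence of Condition 1(a):
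$$\text{for every nonzero }\eta\in\mathcal E,\text{ the map }\xi\mapsto(\kappa_j[\eta,\xi])_{j\le r}\text{ is onto }\mathbb R^r. \tag{6}$$
In particular, the restriction of $u$ to a sufficiently large $\mathcal E_B$ is a submersion at $\eta$.

**Lemma 3.** *The map $G\mapsto\mathbb E_\theta G$ is onto $\mathbb R[\theta]$. Suppose a prior and a linear functional $m$ on $\mathbb R[\theta]$ satisfy*
$$\mathbb EG=m(\mathbb E_\theta G),\qquad G\in\mathcal P. \tag{7}$$
*Then $|m(\theta^\alpha)|\le L^{|\alpha|}$ for some $L$ and all multi-indices $\alpha$. Consequently, $m$ extends by Taylor series to functions $h$ holomorphic near the closed polydisc of radius $2L$, and $|m(h)|\le2^r\sup|h|$, with the supremum over that polydisc.*

*Proof.* By (6), the image under $u$ of a ball in some $\mathcal E_B$ contains a cube. The polynomials
$$\mathbb E_\theta f(\xi)^{2k}=(2k-1)!!\,(\theta\cdot u(\xi))^k$$
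therefore span the homogeneous polynomials of degree $k$.

On that ball, sub-Gaussianity gives $\mathbb Ef(\xi)^{2k}\le C^kk!$. Thus the polynomial $v\mapsto m((\theta\cdot v)^k)$ is bounded by $C^k$ on the cube. Expansion in Chebyshev polynomials shows that its coefficients are at most $L^k$. These coefficients are the numbers $m(\theta^\alpha)$ times multinomial coefficients, which proves the bound. The last assertion follows from Cauchy's estimates. ∎

### 3.2 Proofs of the Theorems

**Proof of Theorem 1.** Consider a representer prior. By multilinearity, (5) gives
$$\Lambda[f(\xi)^{k+1}]=k\sum_j\kappa_j[\xi]\,\Lambda_j[f(\xi)^{k-1}]$$
for every local $\Lambda$. Iterating, the odd moments of $f(\xi)$ vanish and
$$\mathbb Ef(\xi)^{2k}=(2k-1)!!\,p_k(u(\xi))$$
for a homogeneous polynomial $p_k$ of degree $k$. A sub-Gaussian law is determined by its moments, so (3) follows. For later use, define $m$ by $m((\theta\cdot v)^k)=p_k(v)$. Then (7) holds for all powers $f(\xi)^k$, and hence on $\mathcal P$ by polarization.

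Conversely, assume (3). Let $\xi\in\mathcal E_A$ be nonzero and let $\ell$ annihilate $\mathcal V_A$, so that $\kappa_j[\xi,\ell]=0$ for all $j$. In a sufficiently large $\mathcal E_B$, the level set of $u$ through $\xi$ is a manifold near $\xi$, and $\ell$ is tangent to it. The characteristic function is differentiable and constant on this level set. Hence $\mathbb E[f(\ell)e^{if(\xi)}]=0$. This extends to $\xi=0$ by continuity, and Lemma 1 applies. ∎

We next prove that (4) is necessary. When it fails, the exponential factor of the Gaussian likelihood has no interior peak along $\mathcal T$, whatever the data. This leaves room for negative mixing weights.

**Proof of necessity in Theorem 2.** Suppose (4) fails, so that $s=\dim\mathcal T\ge1$. Fix a Euclidean norm on $\mathcal T$, and choose $\delta>0$ such that $\|T_\tau\|_1\le1/2$ for $|\tau|\le5\delta$.

Fix a design. Let $\boldsymbol\Sigma_\tau$ be the kernel matrix of $\kappa_0+\tau$ and $p_\tau$ the density of $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma_\tau)$. Compressions do not increase the trace norm, so
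$$1/2\le\det\boldsymbol\Sigma_\tau/\det\boldsymbol\Sigma_0\le2. \tag{8}$$
For $\boldsymbol z\ne\boldsymbol 0$, the function $g(\tau)=-\frac12\boldsymbol z^\top\boldsymbol\Sigma_\tau^{-1}\boldsymbol z$ is concave. Its derivative in direction $\tau'$ is $\frac12\tau'[\eta]$, where $\eta\ne0$ has weights $\boldsymbol\Sigma_\tau^{-1}\boldsymbol z$. Since (4) fails, $g$ has no critical point. Its maximum on $\{|\tau|\le5\delta\}$ is therefore attained at some $\tau^\circ$ with $|\tau^\circ|=5\delta$.

The map $\tau\mapsto(\tau+\tau^\circ)/2$ does not decrease $g$. It has Jacobian $2^{-s}$ and sends $\{|\tau|\le\delta\}$ into $\{2\delta\le|\tau|\le3\delta\}$. Together with (8), this gives
$$\int_{|\tau|\le\delta}p_\tau(\boldsymbol z)\,d\tau\le2^{s+1}\int_{2\delta\le|\tau|\le3\delta}p_\tau(\boldsymbol z)\,d\tau .$$
Let $\pi$ be the signed measure of total mass one with density proportional to
$$2^{s+1}\mathbf 1\{2\delta\le|\tau|\le3\delta\}-\mathbf 1\{|\tau|\le\delta\}.$$
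It does not depend on the design. The functions $\int p_\tau\,d\pi(\tau)$ form a consistent family of probability densities, and so define a sub-Gaussian prior. Its characteristic function is $\int e^{-(\kappa_0+\tau)[\xi]/2}d\pi(\tau)$, so it is a representer prior by Theorem 1.

If this prior were a GP mixture, its mixing measure and the translate of $\pi$ by $\kappa_0$ would have equal, finite Laplace transforms on $u(\mathcal E)/2$. This set has nonempty interior, so the two measures would coincide. That is impossible because $\pi$ is not positive. ∎

For sufficiency we need quadratic statistics. If $C=\sum_ic_i\,\xi_i\otimes\xi_i$ is a finite-rank self-adjoint operator with $\xi_i\in\mathcal E$, put $Q_C=\sum_ic_if(\xi_i)^2$. Writing $T_\theta$ for $T_{\kappa_\theta}$, we have $\mathbb E_\theta Q_C=\operatorname{tr}(CT_\theta)$.

**Lemma 4.** *Let $w$ be a linear functional on a subspace $\mathcal U\subset\mathcal K$. If $w$ vanishes on the trace class members of $\mathcal U$, there are operators $C_n$ as above with*
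$$\|C_n\|\to0,\qquad\operatorname{tr}(C_nT_\tau)\to w(\tau)\quad(\tau\in\mathcal U).$$
*If $w$ vanishes on the Hilbert–Schmidt members, one can arrange that $\|C_n\|_2\to0$.*

*Proof.* The functionals $\tau\mapsto\operatorname{tr}(CT_\tau)$ with $\|C\|\le1$ form a convex subset of $\mathcal U^*$. Since $\mathcal E$ is dense, its support function is $\|T_\tau\|_1\in[0,\infty]$. For every $n$ we have $nw(\tau)\le\|T_\tau\|_1$, so $nw$ lies in the closure of this set. Approximate $nw$ within distance one and divide by $n$. The second assertion follows in the same way, using $\|\cdot\|_2$ for both norms. ∎

The first step below estimates part of $\theta$ by quadratic statistics, as in the classical theory of orthogonal Gaussian measures (Stein, 1999). The remaining part cannot be estimated from a typical path. The second step reaches it by positive changes of measure toward atypical paths.

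**Proof of sufficiency in Theorem 2.** Let $\eta$ satisfy (4), and let $m$ be the functional in (7) for a representer prior. In Steps 1 and 2 we restrict the process to a countable dense set containing the support of $\eta$. By continuity of the kernels, this preserves (6), the operators $T_\tau$, and Lemmas 3 and 4. It also makes $\mathcal P$ countable dimensional.

*Step 1: conditioning.* Let $\mathcal N=\{\tau\in\mathcal K:\|T_\tau\|_2<\infty\}$, and let $w_1,\dots,w_b$ be a basis of the functionals on $\mathcal K$ that vanish on $\mathcal N$. Lemma 4 gives operators $C_{i,n}$ with $\|C_{i,n}\|_2\to0$ and $\operatorname{tr}(C_{i,n}T_\theta)\to w_i(\theta)$.

Apply Wick's formula to a fixed monomial times a product of statistics $Q_{C_{i,n}}$. Each pairing splits into closed cycles and open chains. A cycle through two or more statistics contributes a trace with at least two factors $C_{i,n}$, and so tends to zero. A chain through at least one statistic also tends to zero. Therefore, as $\min_l n_l\to\infty$,
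$$\mathbb E_\theta\Big[G\prod_{l=1}^kQ_{C_{i_l,n_l}}\Big]\to\mathbb E_\theta G\cdot\prod_{l=1}^kw_{i_l}(\theta).$$
These polynomials have bounded degree, so we may apply $m$ to the limit. It follows that $(Q_{C_{i,n}})_n$ is Cauchy in every $L^{2k}$. The limit $Z=(Z_1,\dots,Z_b)$ satisfies
$$\mathbb E[G\,p(Z)]=m\big(\mathbb E_\theta G\cdot p(w_1(\theta),\dots,w_b(\theta))\big)$$
for every polynomial $p$. The moments of $Z$ grow at most exponentially by Lemma 3. Thus $Z$ is bounded, and polynomials in $Z$ are dense in $L^2(\sigma(Z))$. We obtain
$$\mathbb E_\theta G\equiv0\ \Rightarrow\ \mathbb E(G\mid Z)=0,\qquad \mathbb E_\theta G'\equiv w_i(\theta)\,\mathbb E_\theta G\ \Rightarrow\ \mathbb E(G'\mid Z)=Z_i\,\mathbb E(G\mid Z).$$

Only countably many linear relations are involved. For almost every value of $Z$, the regular conditional law is therefore sub-Gaussian and satisfies (7) with a functional $m_Z$ that vanishes on the ideal generated by the $w_i-Z_i$. Fix such a value. Then $m_Z$ depends only on the restriction of a polynomial to the affine space
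$$\kappa_\theta=\kappa_*+\tau,\qquad\tau\in\mathcal N,$$
where $w_i(\kappa_*)=Z_i$. By Lemma 3, its moments in coordinates on $\mathcal N$ grow at most exponentially. It thus extends continuously to holomorphic functions on a closed polydisc $\mathcal D$ in the complexification of $\mathcal N$. Write $\mathbb E^Z$ for expectation under the conditional law, and $T_*=T_{\kappa_*}$.

*Step 2: positivity of $m_Z$.* Let $M$ be a finite-rank self-adjoint operator with range in $\mathcal E$ and $\|M\|\sup_{\tau\in\mathcal D}\|T_*+T_\tau\|<1/3$. We claim that, for complex $\xi$,
$$\mathbb E^Ze^{Q_M/2+f(\xi)}=m_Z\Big(\det(I-MT_\theta)^{-1/2}\exp\tfrac12\big\langle T_\theta(I-MT_\theta)^{-1}\xi,\xi\big\rangle\Big). \tag{9}$$
Replace $(M,\xi)$ by $(zM,z\xi)$. The function inside $m_Z$ is holomorphic for $|z|\le2$ and $\tau\in\mathcal D$. Its $k$-th Taylor coefficient in $z$ is $\mathbb E_\theta(Q_M/2+f(\xi))^k/k!$. This follows from the Gaussian integral when $\theta\ge0$, and then for all $\theta$ because both expressions are polynomials. Hence the two sides of (9) agree term by term. Taking $|M|$ in place of $M$, with $\xi=0$ and $z=2$, monotone convergence gives $\mathbb E^Ze^{Q_{|M|}}<\infty$. Also $\mathbb E^Ze^{2|f(\xi)|}<\infty$. Cauchy–Schwarz and dominated convergence now prove (9).

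Fix $\rho>0$. By (4), the functional $\tau\mapsto-\rho^2\tau[\eta]$ on $\mathcal N$ vanishes on $\mathcal T$. Choose $C_n$ for this functional by Lemma 4, with $\|C_n\|\to0$. For large $n$ put
$$M_n=(I+C_nT_*)^{-1}C_n,\qquad W_n=\det(I+C_nT_*)^{-1/2}\,e^{Q_{M_n}/2}>0.$$
The operator $M_n=C_n(I+T_*C_n)^{-1}$ is self-adjoint, has range in $\mathcal E$, and tends to zero in norm. Moreover,
$$I-M_nT_\theta=(I+C_nT_*)^{-1}(I-C_nT_\tau),$$
and uniformly on $\mathcal D$,
$$-\log\det(I-C_nT_\tau)=\operatorname{tr}(C_nT_\tau)+O(\|C_n\|^2\|T_\tau\|_2^2)\to-\rho^2\tau[\eta].$$
Apply (9) at $\rho\eta+i\xi/\rho$, with $\xi$ real. The two terms $\pm\rho^2\tau[\eta]/2$ cancel in the limit, leaving
$$e^{-\rho^2\kappa_*[\eta]/2}\,\mathbb E^Z\big[W_ne^{\rho f(\eta)}e^{if(\xi)/\rho}\big]\to m_Z\Big(\exp\Big(i\kappa_\theta[\eta,\xi]-\frac{\kappa_\theta[\xi]}{2\rho^2}\Big)\Big).$$
The left side is a positive definite function of $\xi$, so the limit is too. Letting $\rho\to\infty$ shows that $\xi\mapsto m_Z(e^{i\kappa_\theta[\eta,\xi]})$ is positive definite. By (6), the entire function $v\mapsto m_Z(e^{i\theta\cdot v})$ is positive definite on $\mathbb R^r$. Bochner's theorem shows that $m_Z$ is the moment functional of a probability measure.

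*Step 3: the mixing measure.* For every real polynomial $p$, we have $m(p^2)=\mathbb E\,m_Z(p^2)\ge0$. By the continuity in Lemma 3, this inequality extends to real trigonometric polynomials. Thus $v\mapsto m(e^{i\theta\cdot v})$ is positive definite, and $m$ is the moment functional of a probability measure $\pi$. The moment bound shows that $\pi$ has compact support. Returning to all of $\mathcal X$, (7) gives
$$\mathbb Ee^{if(\xi)}=\int e^{-\kappa_\theta[\xi]/2}\,d\pi(\theta),\qquad\xi\in\mathcal E.$$
If $\kappa_\theta[\xi]<0$ at a point of the support of $\pi$, the right side would be unbounded along multiples of $\xi$. Hence $\kappa_\theta$ is positive semidefinite on the support, and the prior is a GP mixture. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 2 and the zero-one law, since under (4) the space $\mathcal T$ contains no nonzero covariance.

For (b), it remains to find a nonzero covariance in $\mathcal T$ when (4) fails. Since $\kappa_0\notin\mathcal T$, we have $\dim\mathcal T\le2$. Calabi (1964) proved that two real quadratic forms on $\mathbb R^n$, $n\ge3$, with no common nontrivial zero have a positive definite linear combination. For each design, the set of unit vectors $\tau\in\mathcal T$ that are positive semidefinite on that design is therefore nonempty and compact. These sets decrease as the design grows, so they have a common element $\tau$. Then $\mathcal{GP}(\tau)$ is a nonzero representer prior with paths in $\mathcal H_{\kappa_0}$. ∎

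### 3.3 Matérn and Gaussian Dictionaries

**Proof of Proposition 1.** Choose a unit vector $e$ for which $\alpha_j=(e^\top\boldsymbol S_je)^{1/2}$ differ whenever the matrices $\boldsymbol S_j$ differ. Such directions are dense. For a Matérn index $j$ and $h>0$, put
$$b_j(h)=(\alpha_jh)^{\nu_j}I_{\nu_j}(\alpha_jh).$$
These analytic functions are linearly independent, because their growth rates $h^{\nu_j-1/2}e^{\alpha_jh}$ are distinct.

The series for $K_\nu$ shows that $\kappa_j(x+he,x)$ is an entire function of $h$ plus $c_jb_j(|h|)$, with $c_j\ne0$. When $\nu_j$ is an integer, the last term carries an additional factor $\log|h|$. We claim that if the functions $g_j$ and $\sum_jg_j(h)\kappa_j(x+he,x)$ are analytic at $h=0$, then
$$\sum_{j\text{ Matérn}}c_jg_j(h)b_j(h)=0\quad\text{for small }h>0. \tag{10}$$
Indeed, grouping by the fractional part $\gamma$ of $\nu_j$ shows that
$$F_0(h)\log|h|+\sum_{0<\gamma<1}|h|^{2\gamma}F_\gamma(h)$$
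is analytic, where all $F_\gamma$ are analytic. Uniqueness of the expansion for $h>0$ forces $F_\gamma=0$ for $\gamma\ne1/2$. Comparing the two signs of $h$ gives $F_{1/2}=0$. This proves (10).

*Part (a).* Each section $\kappa_j(\cdot,a)$ is analytic away from $a$. In a linear relation among sections, applying (10) at each center shows that all Matérn coefficients vanish. The remaining sections are exponentials of polynomials whose pairwise differences are nonconstant, and these are linearly independent.

*Part (b).* Let $q_j(x)$ be the coefficient in question. We first show that it is analytic near any $x_0\notin A$. By (a) and continuity, there are points $t_i\ne x_0$ whose evaluations give coordinates on $\mathcal V_{A\cup\{x\}}$ for all $x$ near $x_0$. The coefficients of $D(\cdot,x)$ thus solve an invertible linear system that is analytic in $x$. Its right side $D(t_i,x)=D(x,t_i)$ belongs to $\mathcal V_{A\cup\{t_i\}}$ as a function of $x$, and so is analytic near $x_0$.

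The kernel $D(t,x)-\sum_jq_j(x)\kappa_j(t,x)$ has rank at most $r|A|$ on $(\mathcal X\setminus A)^2$. By symmetry of $D$, the kernel
$$N(t,x)=\sum_j\big(q_j(x)-q_j(t)\big)\kappa_j(t,x)$$
also has finite rank, say $k$. All its sections are combinations of $k$ fixed sections. Consequently, for $x$ outside a finite set, $N(\cdot,x)$ is analytic even at $x$. Then (10) gives
$$\sum_{j\text{ Matérn}}c_j\big(q_j(x+he)-q_j(x)\big)b_j(h)=0.$$
Choose a basis of the span of the $b_j$ with distinct leading powers $h^{n_1},h^{n_2},\dots$ at zero, where $n_1<n_2<\cdots$. Let $\widetilde q_j$ be the correspondingly transformed coefficients. Dividing by $h^{n_1+1}$ and letting $h\to0$ gives $\partial_e\widetilde q_1=0$ outside the finite set. The first term of the transformed sum then vanishes for small $h$, and the argument can be repeated for the others. Since the directions $e$ are dense and $\mathcal X\setminus A$ is connected, all Matérn coefficients are constant.

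Only Gaussian terms now remain in $N$. Restrict to a segment $x_0+se$ in $\mathcal X\setminus A$, and regard $q_j$ as a function of $s$. For any $s_1,\dots,s_{k+1}$ there are $a_l$, not all zero, with
$$\sum_{l}\sum_{j\text{ Gaussian}}a_l\big(q_j(s_l)-q_j(s)\big)\,e^{-\alpha_j^2(s^2+s_l^2)}\,e^{2\alpha_j^2s_ls}=0. \tag{11}$$

We finish with a standard argument from differential algebra. Let $\mathbb F$ be the field of meromorphic germs generated over $\mathbb R$ by $s$, the functions $e^{-\alpha_j^2s^2}$, and the $q_j$ with all their derivatives. It is closed under differentiation and has at most countable transcendence degree. Exponentials with rationally independent exponents are algebraically independent. Hence the group $\Gamma=\{\gamma\in\mathbb R:e^{\gamma s}\in\mathbb F\}$ is countable.

Exponentials with exponents distinct modulo $\Gamma$ are linearly independent over $\mathbb F$. To see this, take a shortest relation $\sum_ig_ie^{\gamma_is}=0$ with $g_1=1$ and apply $d/ds-\gamma_1$. The shorter relation must be trivial, so $g_2$ is a nonzero multiple of $e^{(\gamma_1-\gamma_2)s}$, a contradiction.

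Choose the $s_l$ so that the numbers $2\alpha_j^2s_l$ in (11) are distinct modulo $\Gamma$. For any $l$ with $a_l\ne0$, we obtain $q_j(s)=q_j(s_l)$ for all Gaussian $j$. These coefficients are therefore constant as well. ∎

**Proof of Corollary 2.** Write $\widehat\tau$ for the spectral density of $\tau\in\mathcal K$.

In case (a), the exponentials $e^{i\omega\cdot x}$, $x\in\mathcal X$, span a dense subspace of $L^2(\widehat\kappa_0\,d\omega)$. For $\mathcal X=\mathbb R^d$ this is Fourier uniqueness, and for Gaussian kernels it follows after analytic continuation from $\mathcal X$. Thus the complexification of $T_\tau$ is multiplication by $\widehat\tau/\widehat\kappa_0$ on a nonatomic measure space. Such an operator is compact only if it is zero, so $\mathcal T=\{0\}$.

In cases (b) and (c), $\widehat\kappa_j(\omega)$ is proportional to $(\alpha_j^2+|\omega|^2)^{-\nu_j-d/2}$. Expansion at infinity shows that each nonzero $\tau\in\mathcal K$ satisfies
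$$\widehat\tau(\omega)/\widehat\kappa_0(\omega)\sim c|\omega|^{-\gamma}$$
for some $c\ne0$ and $\gamma\ge0$. We claim that $\tau\in\mathcal T$ if and only if $\gamma>d$.

On a ball, the Sobolev embedding $H^{s+\gamma/2}\to H^s$ is Hilbert–Schmidt exactly when $\gamma>d$ (see, e.g., Steinwart, 2019). This proves the claim for densities comparable to $(1+|\omega|)^{-\gamma}\widehat\kappa_0$. Enclosing and enclosed balls extend it to any bounded open $\mathcal X$. In general, $\pm\widehat\tau$ is such a density plus a bounded, compactly supported one. The form of the latter is bounded in absolute value by a positive trace class form, and so is trace class. The claim follows.

In case (b), the largest possible $\gamma$ is $2(\nu_{\max}-\nu_{\min})$. It is attained by the smoothest kernel, which is positive semidefinite.

In case (c), write $\widehat\tau=\sum_jc_j(\alpha_j^2+|\omega|^2)^{-\nu-d/2}$. Then $\gamma=2k$, where $k\ge0$ is the first integer with $\sum_jc_j\alpha_j^{2k}\ne0$. By the Vandermonde determinant, $k\le r-1$. Equality holds for the divided difference of $a\mapsto(a+|\omega|^2)^{-\nu-d/2}$ at $\alpha_1^2,\dots,\alpha_r^2$. This has constant sign by the mean value theorem, so up to sign it is the spectral density of a covariance.

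In both cases, either $\mathcal T=\{0\}$ or $\mathcal T$ contains a nonzero covariance, according to the stated threshold. Theorem 2 completes the proof. ∎

## 4 Conclusions

We have characterized the priors whose posterior means are multiple kernel expansions at the data, and determined when each of them must be a hierarchical GP. For Gaussian kernel dictionaries, the form of the estimate alone forces a GP with a prior on its kernel weights. For Matérn dictionaries on bounded domains there is a sharp threshold, set by the trace class condition that places sample paths in an RKHS. Beyond it there are further priors, including signed combinations of GPs with closed-form posteriors.

The proofs use sub-Gaussian tails and a finite dictionary. We have not determined whether criterion (4) remains exact for heavy-tailed priors, or what replaces it for a continuum of length scales.
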